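# A Harris inequality and uphill couplings for determinantal projection processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Lyons (2003) proved that enlarging the range of a projection kernel adds points to a determinantal process. Tripathi (2019) paired this with a second comparison, for polynomial ensembles, in which the subspace is kept and a change of weight pushes the points to the right. We ask whether both come from one principle that holds for every subspace.

They do. For any finite rank orthogonal projection on a Polish space, two square integrable functions of the configuration are non-negatively correlated, provided there are no sites $x,y$ such that moving a point from $x$ to $y$ sometimes lowers one function and sometimes raises the other. This contains both comparisons and negative association. It also shows that the sorted values of any real Borel function at the points are positively associated.

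We obtain two couplings in the same generality. Conditioning on one more point in a set moves exactly one point into it and leaves the others in place. Changing the reference measure moves points only to places where the ratio of the new measure to the old is strictly larger. The first coupling extends to locally trace class projections of infinite rank, for relatively compact sets.

# Chapter 1. Determinantal processes and monotone functions

This chapter fixes notation, poses the question and states the three main theorems. They are proved in Chapters 2 to 4 and applied in Chapter 5.

## 1.1 Definitions and examples

Let $E$ be a Polish space and let $H$ be the span of Borel functions $\varphi_1,\dots,\varphi_n:E\to\mathbb C$. Call a $\sigma$-finite Borel measure $\mu$ *admissible* if these functions lie in $L^2(\mu)$ and are linearly independent there. Put $v(x)=(\varphi_1(x),\dots,\varphi_n(x))^t$ and $G_\mu=\int vv^*\,d\mu$. The Cauchy–Binet formula gives

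$$\frac1{n!}\int_{E^n}|\det(v(x_1),\dots,v(x_n))|^2\,d\mu^{\otimes n}=\det G_\mu. \tag{1}$$

Let $(X_1,\dots,X_n)$ have density proportional to this integrand. The set $\mathcal X=\{X_1,\dots,X_n\}$ is the determinantal process of the orthogonal projection onto $H$ in $L^2(\mu)$. Its law $\mathbf P_{H,\mu}$ does not depend on the basis, and lives on the family $E^{\wedge n}$ of $n$-element subsets of $E$. Writing $\mathcal X(B)=|\mathcal X\cap B|$, we have

$$\mathbf E\,\mathcal X(B)=\int_B v(x)^*G_\mu^{-1}v(x)\,d\mu(x). \tag{2}$$

Given a Borel set $S$, choose the basis so that

$$G_\mu=I,\qquad \int_S vv^*\,d\mu=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad 0\le\lambda_j\le1. \tag{3}$$

Applying (1) to $t^{\mathbf 1_S}\mu$ gives $\mathbf E\,t^{\mathcal X(S)}=\prod_j(1-\lambda_j+\lambda_jt)$. Thus $\mathcal X(S)$ is distributed as a sum of independent Bernoulli variables, as in [6]. In particular, its possible values form an interval of integers.

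**Definition 1 (Concordant functions).** For $f:E^{\wedge n}\to\mathbb R$, write $x\le_f y$ if

$$f(A\cup\{x\})\le f(A\cup\{y\})\quad\text{for every }A\in(E\setminus\{x,y\})^{\wedge(n-1)}.$$

Two functions $f,g$ are *concordant* if for all $x,y\in E$ we have $x\le_f y$ or $y\le_g x$.

Concordance fails exactly when some move from $x$ to $y$ lowers $f$ in one configuration and raises $g$ in another, possibly the same one. It is symmetric in $f$ and $g$. For $n=1$ it reads $(f(x)-f(y))(g(x)-g(y))\ge0$, the hypothesis of the one-variable inequality of Chebyshev and Harris [5].

**Example 2.** Let $u:E\to\mathbb R$, and let $f,g$ be increasing functions of the sorted values of $u$ at the $n$ points. If $u(x)\le u(y)$ then $x\le_f y$, and otherwise $y\le_g x$. So $f,g$ are concordant.

**Example 3.** Let $f(B)=F(B\cap S)$ and $g(B)=-G(B\setminus S)$, where $F,G$ increase under inclusion. If $x\notin S$ then $x\le_f y$ for all $y$. If $x\in S$ then $y\le_g x$ for all $y$. So $f,g$ are concordant.

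**Example 4.** Suppose that $f$ does not decrease when a point moves from $S^c$ to $S$. Then $f$ is concordant with $g(B)=|B\cap S|$. Nothing is assumed about moves within $S$ or within $S^c$.

## 1.2 Stochastic domination and coupling

Chapter 3 of Tripathi's thesis [15] reproves Lyons' theorem [8] that the processes of nested subspaces are ordered by inclusion. Chapter 4 of [15] keeps the space of polynomials, changes the weight, and obtains domination in the coordinatewise order. Its proof uses the translation invariance of the Vandermonde determinant. The Harris inequality is mentioned there for a single particle, and an example shows that the one-particle comparison can fail on a partially ordered set.

This suggests a question. *Is there a Harris inequality for $n$ determinantal particles that contains both comparisons? For an arbitrary subspace, in which direction does a change of reference measure move the points?*

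**Theorem 5 (Harris inequality).** *Let $\mathcal X\sim\mathbf P_{H,\mu}$. If $f,g$ are concordant Borel functions and $f(\mathcal X),g(\mathcal X)$ are square integrable, then*

$$\operatorname{Cov}(f(\mathcal X),g(\mathcal X))\ge0.$$

**Theorem 6 (Moving one point).** *Let $S\subseteq E$ be Borel, and suppose that the counts $k$ and $k+1$ in $S$ both have positive probability under $\mathbf P_{H,\mu}$. Then the two conditional laws have a coupling $(\mathcal X,\mathcal Y)$ such that, almost surely,*

$$\mathcal Y=(\mathcal X\setminus\{x\})\cup\{y\}\quad\text{for some }x\in\mathcal X\setminus S,\ y\in S\setminus\mathcal X.$$

For two admissible measures let $r=d\mu_2/d(\mu_1+\mu_2)$, and define $h=d\mu_2/d\mu_1$ as $r/(1-r)\in[0,\infty]$.

**Theorem 7 (Points move uphill).** *Let $\mu_1,\mu_2$ be admissible for $H$. The corresponding vectors $(X_1,\dots,X_n)$ and $(Y_1,\dots,Y_n)$ can be coupled so that, almost surely, for every $i$,*

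$$Y_i=X_i\qquad\text{or}\qquad h(Y_i)>h(X_i).$$

Example 3 turns Theorem 5 into negative association, due to Feder and Mihail [3] for balanced matroids and to Lyons [8, 9] for determinantal processes.

Example 4 gives Lyons' domination theorem. Take orthonormal $\varphi_1,\dots,\varphi_{n+1}$ and adjoin to $E$ an atom of mass one, at which $\varphi_{n+1}=1$ and the other functions vanish. The resulting process has $n$ or $n+1$ points in $S=E$, each with probability $1/2$. Given this number, its points in $E$ form the process of the first $n$ functions or of all $n+1$. For increasing $F$, the inequality $\operatorname{Cov}(F(\mathcal X\cap E),\mathcal X(E))\ge0$ is the domination.

Example 2 gives the theorem of [15, §4.1] for every subspace and measure (Corollary 17). For polynomials on the line that conclusion also follows from the FKG inequality [4], whose hypothesis fails for general subspaces (Example 18).

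The closest result to Theorem 6 is that of Borcea, Brändén and Liggett [2, Theorem 4.19]: a strongly Rayleigh measure conditioned on its size increases stochastically with the size. On a finite set it gives one coupling of the points in $S$ and another of the points in $S^c$. These two parts are dependent even when their sizes are fixed, and Theorem 6 couples them jointly. The case where $S$ is a single site is the stochastic covering property [3, 12]. A version of that case for Palm measures is in [10]. We have not found Theorems 5 to 7 in the literature.

We use two standard tools.

* **Strassen's theorem** [14, Theorem 11]. Let $P,Q$ be probability measures on a Polish space $\Omega$ and let $R\subseteq\Omega^2$ be closed. Put $R(C)=\{y:(x,y)\in R\text{ for some }x\in C\}$. If $P(C)\le Q(R(C))$ for all compact $C$, then $P,Q$ have a coupling concentrated on $R$.
* **Change of topology** [7, Theorem 13.11]. A real Borel function on a Polish space is continuous for some finer Polish topology with the same Borel sets.

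# Chapter 2. Moving a single point

We prove Theorem 6 first on a finite set. The general case then follows by sampling the reference measure.

## 2.1 The discrete case

Let $E$ be finite. Absorbing $\sqrt{\mu\{x\}}$ into $v(x)$, we may take $\mu$ to be counting measure.

Conditioning on a site $e$ leaves a process of the same kind on $E\setminus\{e\}$. To condition on $e\notin\mathcal X$, discard $v(e)$. To condition on $e\in\mathcal X$, project the other vectors onto $v(e)^\perp$, which lowers the rank by one. We allow rank zero.

Two facts are needed. The first compares the conditional laws at one site.

**Proposition 8.** *Under the hypothesis of Theorem 6,*

$$\mathbf P(e\in\mathcal X\mid\mathcal X(S)=k)\le\mathbf P(e\in\mathcal X\mid\mathcal X(S)=k+1)$$

*for $e\in S$. The reverse inequality holds for $e\notin S$.*

*Proof.* Use the basis (3). By (1),

$$\mathbf E\prod_{x\in\mathcal X}w(x)=\det\Big(\sum_xw(x)v(x)v(x)^*\Big).$$

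Let $e\in S$. Take $w=t^{\mathbf 1_S}(1+\varepsilon\mathbf 1_{\{e\}})$ and differentiate at $\varepsilon=0$ to get

$$\mathbf E\big[\mathbf 1_{e\in\mathcal X}\,t^{\mathcal X(S)}\big]=t\sum_j|\varphi_j(e)|^2\prod_{i\ne j}(1-\lambda_i+\lambda_it).$$

Let $b_j(l)$ be the coefficient of $t^l$ in the last product and let $a(l)=\mathbf P(\mathcal X(S)=l)$. Then

$$\mathbf P(e\in\mathcal X,\ \mathcal X(S)=l)=\sum_j|\varphi_j(e)|^2b_j(l-1).$$

For each $j$ we have $a(l)=\lambda_jb_j(l-1)+(1-\lambda_j)b_j(l)$. Hence

$$b_j(k)a(k)-b_j(k-1)a(k+1)=(1-\lambda_j)\big(b_j(k)^2-b_j(k-1)b_j(k+1)\big)\ge0,$$

because the law of a sum of independent Bernoulli variables is log-concave. Multiply by $|\varphi_j(e)|^2$, sum over $j$ and divide by $a(k)a(k+1)$. For $e\notin S$, apply this result to $S^c$, using $\mathcal X(S^c)=n-\mathcal X(S)$. ∎

The second fact upgrades one-site comparisons to domination. Its proof is the induction of Feder and Mihail [3], also used in [8]. A *cylinder* is an event prescribing whether each site in some fixed set is occupied.

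**Lemma 9.** *Let $P,Q$ be laws of a random subset $\omega$ of a finite set, with $|\omega|$ constant under $P$. Suppose that*

$$P(e\in\omega\mid C)\le Q(e\in\omega\mid C)$$

*for all sites $e$ and all cylinders $C$ with $P(C)Q(C)>0$. Then $\mathbf E_PF\le\mathbf E_QF$ for every $F$ that increases under inclusion.*

*Proof.* Induct on the size of the support of $P$. If $P$ is the point mass at $A$, the hypothesis gives $Q(A\subseteq\omega)=1$ and we are done.

Otherwise there are sites with $0<P(e\in\omega)<1$. The sum of $\operatorname{Cov}_P(F,\mathbf 1_{e\in\omega})$ over these sites is $\operatorname{Cov}_P(F,|\omega|)=0$. Choose one for which the covariance is non-negative.

Let $p\le q$ be its occupation probabilities under $P$ and $Q$. Let $a_1\ge a_0$ be the $P$-expectations of $F$ given $e\in\omega$ and given $e\notin\omega$. Then

$$\mathbf E_PF=pa_1+(1-p)a_0\le qa_1+(1-q)a_0\le\mathbf E_QF.$$

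The last step applies the induction hypothesis to $P$ and $Q$ conditioned on the same state of $e$. If $q=1$, only the occupied state is needed. ∎

*Proof of Theorem 6 for finite $E$.* Exchange particles and holes outside $S$, that is, put

$$\omega=(\mathcal X\cap S)\cup(S^c\setminus\mathcal X).$$

Let $P$ and $Q$ be the laws of $\omega$ given $\mathcal X(S)=k$ and $\mathcal X(S)=k+1$. Under $P$ the size of $\omega$ is the constant $2k+|S^c|-n$.

A cylinder for $\omega$ is a cylinder for $\mathcal X$. Given it, the process on the remaining sites is a determinantal projection process. The counts $k,k+1$ become two consecutive counts in the remaining part of $S$. Proposition 8 therefore verifies the hypothesis of Lemma 9, the reversed inequality on $S^c$ being the required one for holes.

By Lemma 9 and Strassen's theorem there is a coupling with $\mathcal X\cap S\subseteq\mathcal Y\cap S$ and $\mathcal Y\setminus S\subseteq\mathcal X\setminus S$. In each inclusion the sizes differ by one. ∎

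## 2.2 The general finite rank case

The next lemma approximates the process using points of $E$ itself. It needs no continuity of the kernel or of the test functions.

**Lemma 10.** *Let $F_1,\dots,F_s$ be bounded Borel functions on $E^{\wedge n}$. There are finitely supported admissible measures $\nu_m$ such that $\mathbf E_{H,\nu_m}F_i\to\mathbf E_{H,\mu}F_i$ for every $i$.*

*Proof.* Take an orthonormal basis and put $\kappa=|v|^2/n$. Let $Z_1,Z_2,\dots$ be independent with law $\kappa\mu$, and let $\nu_m=\sum_{a\le m}\delta_{Z_a}/\kappa(Z_a)$. For bounded $F$ consider

$$\frac{(m-n)!}{m!}\int F\,|\det(v(x_1),\dots,v(x_n))|^2\,d\nu_m^{\otimes n}.$$

Terms with a repeated point vanish, so this is an average over $n$-tuples of distinct indices. Each term has mean $n!\,\mathbf E_{H,\mu}F$, and is bounded by $n^n\|F\|_\infty$ by Hadamard's inequality. Terms with disjoint sets of indices are independent, so the variance is $O(1/m)$.

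Along a subsequence, the averages for $F=1,F_1,\dots,F_s$ converge almost surely. Fix such an outcome. The average for $F=1$ is eventually positive, so $\nu_m$ is admissible. Dividing by that average proves the lemma. ∎

*Proof of Theorem 6.* Change the topology so that $S$ is open and closed. Let $R\subseteq E^n\times E^n$ consist of the pairs $(x,y)$ such that some permutation of $y$ arises from $x$ by replacing one coordinate in $S^c$ with an element of $S$. This set is closed.

Let $C\subseteq E^n$ be compact and let $\mathcal A$ be its closure under permutations. The set $\mathcal B=R(C)$ is closed and symmetric. Moving a point of a configuration in $\mathcal A$ from $S^c$ to $S$ gives a configuration in $\mathcal B$. For finitely supported reference measures, the discrete case thus yields

$$\mathbf P(\mathcal A,\ \mathcal X(S)=k)\,\mathbf P(\mathcal X(S)=k+1)\le\mathbf P(\mathcal B,\ \mathcal X(S)=k+1)\,\mathbf P(\mathcal X(S)=k).$$

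Lemma 10, applied to these four events, gives the same inequality for $\mu$. Since $C\subseteq\mathcal A$, Strassen's condition holds for the two conditional laws on $E^n$. ∎

Two tempting extensions are false.

**Example 11.** Let $E=\{1,2,3,4\}$ with counting measure, $\varphi_1=(1,1,0,0)$ and $\varphi_2=(0,0,1,1)$. Count the points in the three sets $\{1\},\{2,3\},\{4\}$. The counts $(1,1,0)$ force the configuration $\{1,3\}$, while $(0,1,1)$ force $\{2,4\}$. So with three sets, one move need not suffice.

Now put $\psi_1=(1,0,-1,0)$ and $\psi_2=(0,1,0,1)$. The biorthogonal ensemble with weights $\det(\varphi_i(x_j))\det(\psi_i(x_j))$ is uniform on $\{1,4\}$ and $\{2,3\}$. It violates the conclusion of Theorem 6 for $S=\{1\}$. Its smallest and largest points are negatively correlated, so it violates that of Theorem 5 as well.

# Chapter 3. The Harris inequality

As in [5] and [3], we condition on one site at a time. The difficulty is to find a site whose occupation is non-negatively correlated with both functions. The following lemma gives a set in which to look, and Theorem 6 shows that it contains such a site.

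**Lemma 12.** *Let $E$ be finite and non-empty, and let $f,g$ be concordant. After interchanging $f$ and $g$ if necessary, there is a non-empty $T\subseteq E$ such that*

1. *$x\le_g e$ for all $x\in E$ and $e\in T$;*
2. *$x\le_f e$ for all $x\notin T$ and $e\in T$.*

*Proof.* First, $\le_f$ is transitive. Suppose $x\le_f y\le_f z$, with $x,y,z$ distinct, and consider a move from $x$ to a vacant $z$. If $y$ is vacant, move from $x$ to $y$ and then to $z$. If $y$ is occupied, move from $y$ to $z$ and then from $x$ to $y$. Neither step lowers $f$. The same holds for $\le_g$.

Next, one of the two preorders has a greatest element. Let $e$ be maximal for $\le_f$, meaning that $e\le_f x$ implies $x\le_f e$. If $e$ is not greatest, choose $e'\not\le_f e$. Maximality gives $e\not\le_f e'$, so $e'\le_g e$ by concordance. Now let $x\in E$.

* If $e\not\le_f x$, concordance gives $x\le_g e$.
* If $e\le_f x$, then $x\le_f e$, and so $e'\not\le_f x$. Concordance gives $x\le_g e'\le_g e$.

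Thus $e$ is greatest for $\le_g$.

We may therefore assume that the set $T$ of greatest elements for $\le_g$ is non-empty. This gives the first assertion. If $x\notin T$ and $e\in T$, then $e\not\le_g x$, and concordance gives $x\le_f e$. ∎

*Proof of Theorem 5.* Suppose first that $E$ is finite. If $x\le_F y$ for all $x\notin S$ and $y\in S$, Theorem 6 shows that $\mathbf E[F\mid\mathcal X(S)=k]$ increases on the interval of possible counts. For such $F$, therefore,

$$\operatorname{Cov}(F,\mathcal X(S))\ge0. \tag{4}$$

Induct on $|E|$, the cases $n=0$ and $n=|E|$ being deterministic. Take $T$ from Lemma 12. By (4) with $S=T$,

$$\sum_{e\in T}\operatorname{Cov}(f,\mathbf 1_{e\in\mathcal X})\ge0.$$

Choose $e\in T$ whose term is non-negative, and put $I=\mathbf 1_{e\in\mathcal X}$. By (4) with $S=\{e\}$, we also have $\operatorname{Cov}(g,I)\ge0$. Now

$$\operatorname{Cov}(f,g)=\mathbf E\operatorname{Cov}(f,g\mid I)+\frac{\operatorname{Cov}(f,I)\operatorname{Cov}(g,I)}{\operatorname{Var}I},$$

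where the last term is omitted if $I$ is constant. Given $I$, the process on $E\setminus\{e\}$ is a determinantal projection process, and the restrictions of $f,g$ are concordant. The first term is non-negative by induction, and the second by the choice of $e$.

For general $E$, concordance survives restriction to a finite subset. If $f,g$ are bounded, apply Lemma 10 to $f$, $g$ and $fg$. Finally, truncating both functions to $[-M,M]$ preserves concordance, and the truncations converge in $L^2$. ∎

**Remark 13.** Theorem 5 contains every correlation inequality of the following type. Let $\le_1,\le_2$ be preorders on a finite set. Suppose we want $\operatorname{Cov}(f,g)\ge0$ for all $H$, whenever $f$ increases under upward moves for $\le_1$ and $g$ does so for $\le_2$. This holds *if and only if*, for all $x,y$, we have $x\le_1y$ or $y\le_2x$.

Sufficiency is the theorem. If the condition fails at $x,y$, take one particle uniform on $\{x,y\}$. The functions $f(z)=\mathbf 1_{x\le_1z}$ and $g(z)=\mathbf 1_{y\le_2z}$ then have covariance $-1/4$.

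**Remark 14.** On a finite set, Theorems 5 and 6 hold for every strongly Rayleigh measure supported on sets of one size. That class is closed under conditioning on a site, and its counts are sums of independent Bernoulli variables [2]. Proposition 8 follows from [2, Theorem 4.19], applied to the restrictions to $S$ and to $S^c$. The proofs used nothing else.

# Chapter 4. Changing the reference measure

We begin with a density that takes two values. A general density will be built from such steps, one level set at a time.

**Proposition 15.** *Let $S$ be Borel and $t>1$. There is a coupling of $\mathcal X\sim\mathbf P_{H,\mu}$ and $\mathcal Y\sim\mathbf P_{H,t^{\mathbf 1_S}\mu}$ such that*

$$\mathcal X\cap S\subseteq\mathcal Y,\qquad\mathcal Y\setminus S\subseteq\mathcal X.$$

*For every Borel $B\subseteq S^c$, it satisfies*

$$\mathbf E\,|(\mathcal X\setminus\mathcal Y)\cap B|\le(1-t^{-1})\,\mathbf E\,\mathcal X(B). \tag{5}$$

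*Proof.* The second law has density proportional to $t^{\mathcal X(S)}$ with respect to the first. So the conditional laws given the count in $S$ agree, and the count is stochastically larger under the second law. Couple the counts as $k\le l$, and compose the couplings of Theorem 6 for $k,k+1,\dots,l$.

The left side of (5) is then $\mathbf E\,\mathcal X(B)-\mathbf E\,\mathcal Y(B)$. The new Gram matrix is at most $tG_\mu$, so its inverse is at least $t^{-1}G_\mu^{-1}$. The two measures agree on $B$, and (2) gives $\mathbf E\,\mathcal Y(B)\ge t^{-1}\mathbf E\,\mathcal X(B)$. ∎

A strict inequality need not survive a weak limit. The estimate (5) will rule out limiting moves within a level set of $h$.

*Proof of Theorem 7.* Assume first that $h$ is finite, so that $\mu_2=h\mu_1$. Change the topology to make $h$ continuous. For $m\ge1$ put

$$S_j=\{h\ge e^{j/m}\}\quad(-m^2<j\le m^2),\qquad h_m=\exp\Big(-m+\frac1m\sum_j\mathbf 1_{S_j}\Big).$$

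Then $h_m\to h$ pointwise and $h_m\le1+h$. Since $\mu_1+\mu_2$ is admissible, (1) and dominated convergence show that $\mathbf P_{H,h_m\mu_1}\to\mathbf P_{H,\mu_2}$ in total variation.

Start from $\mathcal X\sim\mathbf P_{H,\mu_1}$. Apply Proposition 15 repeatedly, with $t=e^{1/m}$, to the sets $S_j$ in *decreasing* order of $j$. At each step match the removed points with the added points, say uniformly at random. The final configuration has law $\mathbf P_{H,h_m\mu_1}$.

Label the initial points in an independent uniform order, and let $Y_i^m$ be the final position of $X_i$. The sets $S_j$ grow as the construction proceeds. Hence each point moves at most once, and just before step $j$ every point outside $S_j$ is still in its initial position. If $X_i$ moves at step $j$, then

$$h(X_i)<e^{j/m}\le h(Y_i^m).$$

Fix $\varepsilon>0$ and consider the open set

$$U_\varepsilon=\{(x,y)\in E^n\times E^n:\ x_i\ne y_i\text{ and }h(y_i)<e^\varepsilon h(x_i)\text{ for some }i\}.$$

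If $(X,Y^m)\in U_\varepsilon$, then at some step $j$ a point leaves $B_j=\{e^{j/m-\varepsilon}<h<e^{j/m}\}$. Before that step, $B_j$ contains at most $\mathcal X(B_j)$ points. Each site belongs to at most $m\varepsilon+1$ of these sets. By (5),

$$\mathbf P((X,Y^m)\in U_\varepsilon)\le\frac1m\sum_j\mathbf E\,\mathcal X(B_j)\le n\Big(\varepsilon+\frac1m\Big).$$

The marginals of $(X,Y^m)$ converge, so the joint laws are tight. Let $(X,Y)$ be a subsequential limit. It has the required marginals, and the closed condition $h(X_i)\le h(Y_i)$ holds almost surely. Since $U_\varepsilon$ is open, $\mathbf P((X,Y)\in U_\varepsilon)\le n\varepsilon$.

Almost surely $h(Y_i)>0$ for all $i$. Thus the event that $X_i\ne Y_i$ and $h(X_i)=h(Y_i)$ for some $i$ lies, up to a null set, in every $U_\varepsilon$. It has probability zero.

For general $h$, let $Z$ be the vector corresponding to $\mu_0=\mu_1+\mu_2$. Apply the case just proved to $\mu_1=(1-r)\mu_0$ and to $\mu_2=r\mu_0$, and join the two couplings along $Z$. Then $X_i=Z_i$ or $r(X_i)<r(Z_i)$, and likewise $Z_i=Y_i$ or $r(Z_i)<r(Y_i)$. As $h$ is a strictly increasing function of $r$, the theorem follows. ∎

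**Remark 16.** Let $E$ be a finite partially ordered set, and let $\mu_1,\mu_2$ charge every site. A coupling with $X_i\le Y_i$ for all $i$ exists for every $H$ *if and only if*

$$h(x)<h(y)\ \Longrightarrow\ x\le y.$$

Theorem 7 gives sufficiency. For necessity, let $H$ be spanned by $\mathbf 1_{\{x,y\}}$. If $h(x)<h(y)$, some mass must move from $x$ to $y$. This accounts for the counterexample in [15, §4.1], where $h$ takes different values at two incomparable sites.

# Chapter 5. Some applications

We first draw consequences for sorted points and for spanning forests. We then pass to kernels that need not be projections or have finite rank.

## 5.1 Positive association of sorted points

**Corollary 17.** *Let $\mathcal X\sim\mathbf P_{H,\mu}$, let $u:E\to\mathbb R$ be Borel, and let $U=(U_1\le\dots\le U_n)$ be the sorted values of $u$ on $\mathcal X$.*

1. *$U$ is positively associated: $\operatorname{Cov}(F(U),G(U))\ge0$ for bounded increasing Borel $F,G$.*
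2. *Reweighting the law of $U$ by an increasing probability density gives a stochastically larger law in the coordinatewise order.*
3. *Suppose $\mathbf E\sum_iu(X_i)^2<\infty$. If a Borel function $f$ changes by at most $|u(x)-u(y)|$ when a point moves from $x$ to $y$, then*
$$\operatorname{Var}f(\mathcal X)\le\operatorname{Var}\sum_iu(X_i).$$

*Proof.* Part 1 is Theorem 5 with Example 2. For part 2, take $G$ to be a truncation of the density and pass to the limit.

For part 3 we use a familiar device from the theory of association (compare [11]). Put $L(B)=\sum_{x\in B}u(x)$. Comparing with a fixed configuration shows that $|f(B)|\le C+\sum_{x\in B}|u(x)|$, so $f(\mathcal X)$ is square integrable. Neither $L+f$ nor $L-f$ decreases under a move from $x$ to $y$ with $u(x)\le u(y)$. They are therefore concordant, and their covariance is $\operatorname{Var}L-\operatorname{Var}f$. ∎

**Example 18.** The eigenvalues of a complex Ginibre matrix form a projection process on $\mathbb C$. Hence their sorted real parts are positively associated in every dimension.

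This is not an instance of the FKG inequality. For a $2\times2$ matrix with standard entries, the sorted real parts have density proportional to

$$\big(1+(u_1-u_2)^2\big)e^{-u_1^2-u_2^2}.$$

The mixed derivative of its logarithm is negative when $|u_1-u_2|<1$, so the lattice condition fails.

## 5.2 Spanning trees and forests

By Kirchhoff's theorem, the weighted random spanning tree of a finite connected graph has law $\mathbf P_{H,\mu}$. Here $H$ is the row space of the oriented incidence matrix and $\mu$ gives each edge its conductance. Theorem 7 therefore couples the trees for any two positive conductance functions $c,c'$ so that each discarded edge is replaced by one with a strictly larger ratio $c'/c$.

Theorem 6 gives the following statement. A *rooted* forest has one marked vertex in each tree.

**Corollary 19.** *Every connected graph on $m$ vertices carries random rooted spanning forests $F_1,\dots,F_m$ with the following properties. Each $F_k$ is uniform among those with $k$ trees. The forest $F_{k+1}$ arises from $F_k$ by deleting one edge and marking a root in the piece left without one.*

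*Proof.* Add a vertex joined to every old vertex, and let $S$ be the set of new edges. Spanning trees with $k$ edges in $S$ correspond bijectively to rooted spanning forests with $k$ trees. Compose the couplings of Theorem 6 for $k=1,\dots,m-1$. ∎

For the complete graph, Pitman [13] constructs such a sequence explicitly. For general graphs, Avena and Gaudillière [1] couple random rooted forests through a process in which trees both merge and split. In Corollary 19, edges only disappear and roots only appear.

## 5.3 General Hermitian kernels

Let $E$ now be locally compact and $\mu$ a Radon measure. Let $\mathcal X$ be determinantal with a Hermitian, locally trace class kernel $0\le K\le I$.

**Theorem 20.**

1. *For relatively compact Borel sets $S_1\subseteq\dots\subseteq S_l$, the counts $\mathcal X(S_1),\dots,\mathcal X(S_l)$ are positively associated.*
2. *Let $S$ be a relatively compact Borel set in which the counts $k$ and $k+1$ have positive probability. The two conditional laws can be coupled so that the second configuration arises from the first by adding one point in $S$ and removing at most one point outside $S$.*
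3. *If $K$ is a projection, exactly one point is removed, almost surely.*

*Proof.* Take compact sets $D_m\uparrow E$ that eventually contain any given compact set. On $D_m$ write $K=\sum_j\lambda_j\varphi_j\otimes\overline{\varphi_j}$. By [6, Theorem 7], $\mathcal X\cap D_m$ is obtained by keeping each $\varphi_j$ independently with probability $\lambda_j$ and sampling the resulting projection process. Truncating the sum at a sufficiently large $n=n(m)$ thus gives a process $\mathcal X_m$ within total variation distance $1/m$ of $\mathcal X\cap D_m$.

We use the dilation of [9]. Adjoin unit atoms $1,\dots,n$ to $D_m$ and take the orthonormal functions

$$\sqrt{\lambda_j}\,\varphi_j\ \oplus\ \sqrt{1-\lambda_j}\,\mathbf 1_{\{j\}},\qquad j\le n.$$

Their projection process restricts to $\mathcal X_m$ on $D_m$.

For part 1, the counts are increasing functions of the sorted values of $u=\sum_i\mathbf 1_{S_i}$. Apply Corollary 17 to the dilation and let $m\to\infty$.

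For part 2, Theorem 6 applied to the dilation gives the desired coupling for $\mathcal X_m$ when $m$ is large. Record the first configuration as a pair $(\xi_1,\xi_2)$ of counting measures on $E$, namely its parts in $S$ and in $S^c$. Record the second as $(\eta_1,\eta_2)$. In the vague topology, each pair converges in law to the corresponding pair for the conditioned $\mathcal X$. So the quadruples are tight. They satisfy

$$\xi_1\le\eta_1,\qquad\eta_2\le\xi_2,\qquad\int\chi\,d(\xi_2-\eta_2)\le1$$

for every continuous, compactly supported $\chi$ with $0\le\chi\le1$. These conditions are closed. Any subsequential limit is the required coupling.

For part 3, take $m$ large enough that $S\subseteq D_m$. Put $a(j)=\mathbf P(\mathcal X(S)=j)$ and $\psi_m(j)=\mathbf E[\mathcal X(D_m)\mid\mathcal X(S)=j]$. The support of $a$ is an interval, and part 2 shows that $\psi_m$ is non-decreasing on it. If $\pi$ is the probability that no point is removed in the coupling for $k$, then $\psi_m(k+1)-\psi_m(k)\ge\pi$. Hence

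$$\operatorname{Cov}(\mathcal X(S),\mathcal X(D_m))=\sum_{i<j}a(i)a(j)(j-i)\big(\psi_m(j)-\psi_m(i)\big)\ge a(k)a(k+1)\pi.$$

The covariance also equals

$$\int_SK(x,x)\,d\mu(x)-\int_S\int_{D_m}|K(x,y)|^2\,d\mu(y)\,d\mu(x).$$

This tends to $\operatorname{tr}\big(\mathbf 1_S(K-K^2)\mathbf 1_S\big)=0$. Therefore $\pi=0$. ∎

Part 3 applies to the sine process, the infinite Ginibre process, and the zeros of the power series with independent standard complex Gaussian coefficients. In each, an extra point in a relatively compact region can be supplied by moving a single outside point, while the infinitely many others stay in place.

# References

1. L. Avena and A. Gaudillière, Two applications of random spanning forests, *J. Theoret. Probab.* 31 (2018).
2. J. Borcea, P. Brändén and T. M. Liggett, Negative dependence and the geometry of polynomials, *J. Amer. Math. Soc.* 22 (2009).
3. T. Feder and M. Mihail, Balanced matroids, *Proc. 24th ACM Symposium on Theory of Computing* (1992).
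4. C. M. Fortuin, P. W. Kasteleyn and J. Ginibre, Correlation inequalities on some partially ordered sets, *Comm. Math. Phys.* 22 (1971).
5. T. E. Harris, A lower bound for the critical probability in a certain percolation process, *Proc. Cambridge Philos. Soc.* 56 (1960).
6. J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, Determinantal processes and independence, *Probab. Surveys* 3 (2006).
7. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
8. R. Lyons, Determinantal probability measures, *Publ. Math. IHÉS* 98 (2003).
9. R. Lyons, Determinantal probability: basic properties and conjectures, *Proc. ICM 2014*; arXiv:1406.2707.
10. J. Møller and E. O'Reilly, Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness, arXiv:1806.07347.
11. C. M. Newman, Normal fluctuations and the FKG inequalities, *Comm. Math. Phys.* 74 (1980).
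12. R. Pemantle and Y. Peres, Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures, *Combin. Probab. Comput.* 23 (2014).
13. J. Pitman, Coalescent random forests, *J. Combin. Theory Ser. A* 85 (1999).
14. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* 36 (1965).
15. R. Tripathi, *Determinantal processes and stochastic domination*, M.S. thesis, Indian Institute of Science, 2019; arXiv:2009.09141.
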